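# Cox regression analysis for distorted covariates with a known lognormal distortion law

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider censored survival data in which one covariate is released only after multiplication by a lognormal factor. The law of the factor is known but its values are withheld, as in the masking of confidential records. With additive normal noise, the Cox coefficients can be estimated at the root-$n$ rate. We show that this fails for lognormal noise, even with bounded covariates, and that the censoring model decides how badly it fails. If censoring may depend on the covariates, the minimax risk is
$$\exp\Big\{-(2+o(1))\frac{\log n\,\log\log\log n}{\log\log n}\Big\},$$
which is slower than every power of $n$. The coefficients of the undistorted covariates are subject to the same rate. A corrected score built from a rational approximation of the relative risk attains it. If censoring is independent of the covariates, the minimax risk is $n^{-1/2+O(1/\log\log n)}$, with the baseline hazard still unspecified, but root-$n$ estimation remains impossible.

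## 1. Introduction

A covariate in a survival study is often available only after it has been multiplied by an extraneous factor. Liu, Wu, Zhang & Zhou (2020) studied the Cox model under the structure $\widetilde X=\phi(U)X$, where $U$ is observed and $\phi$ is unknown. Following Şentürk & Müller (2005) and Cui et al. (2009), they calibrate $X$ by smoothing. They report a root-$n$ limit in which the distortion costs nothing for the coefficients of the other covariates.

Their opening example, the masked energy survey of Hwang (1986), carries the opposite information. An agency can publish the law of its multipliers, but it must withhold their values. The lognormal law is a standard choice (Kim & Winkler, 2003). Liu et al. observe that logarithms make the error additive, and that the usual correction is then biased because the model is linear in $X$ rather than $\log X$. It is natural to ask whether the fault lies with that correction or with the data. How accurately can any method estimate the Cox coefficients after lognormal masking?

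For additive normal error, the corrected score of Nakamura (1992) is root-$n$ consistent (Kong & Gu, 1999). For multiplicative error, moment corrections are available in linear and polynomial regression (Hwang, 1986; Iturria, Carroll & Firth, 1999). The closest work is that of Martin-Magniette & Taupin (2009), who allow a general relative risk, with a parametric baseline hazard and independent censoring. Like Butucea & Taupin (2008), they multiply the risk function by a weight before deconvolving it. Under normal error, their bounds are polynomial in $n$ when the weighted risk and the weighted squared risk have Fourier transforms with Gaussian decay. For slower exponential decay, their bounds have the form $\exp\{-c(\log n)^a\}$ with $a<1$. On the logarithmic scale our relative risk is $\exp(\gamma e^l)$. For $\gamma\ne0$ this is not a ratio of entire functions of finite order, so no weight gives Gaussian decay. Chen, Gu & Kwon (2025) exclude polynomial rates for regression on a *non-analytic* function of a variable measured with normal error. The function here is entire.

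In this paper we determine the minimax risk, up to a factor $n^{O(1/\log\log n)}$, under both customary censoring assumptions. Under conditionally independent censoring, which Liu et al. assume, the problem reduces to rational approximation of $\exp(\gamma e^l)$. We prove matching bounds for that approximation. Under independent censoring, the evolution of the risk set carries further information, and we show that it yields an almost parametric rate.

Several tools are borrowed. The weight function comes from the papers just cited. Hermite estimators and moment matching are used as in Lepski, Nemirovski & Spokoiny (1999) and Cai & Low (2011). Very small forms $\sum_jA_j(\eta)e^{j\eta}$ with polynomial coefficients go back to Hermite (1873) and Mahler (1932). The exclusion of root-$n$ rates through zero information follows Chamberlain (1986).

Section 2 describes the model and two estimators. Section 3 states the results, and Section 4 discusses their limitations. Conditions and proofs are in Appendices A and B.

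## 2. Cox regression with lognormal contamination

### 2.1 Model and data

Let $T$ and $C$ be the failure and censoring times, and put $\widetilde T=\min(T,C)$ and $\Delta=I(T\le C)$. The study ends at time 1. The covariates are $V=(Z^{\rm T},X)^{\rm T}$, with $Z\in\mathbb R^p$ and $X>0$. The hazard is
$$\lambda(t\mid V)=\lambda_0(t)\exp(\theta^{\rm T}V),\qquad \theta=(\beta^{\rm T},\gamma)^{\rm T}.$$
We observe $n$ independent copies of $(\widetilde T,\Delta,Z,\widetilde X)$, where
$$\widetilde X=WX,\qquad \log W\sim N(-\sigma^2/2,\sigma^2).$$
The multiplier $W=\phi(U)$ has mean one and is independent of $(T,C,V)$, and $\sigma>0$ is known. The baseline hazard, the covariate law and the censoring law are unknown.

Put $L=\log X$ and $\widetilde L=\log\widetilde X+\sigma^2/2$. Given $(T,C,V)$, the variable $\widetilde L$ is $N(L,\sigma^2)$. We write
$$\xi=(Z,L),\qquad v(z,l)=(z^{\rm T},e^l)^{\rm T},\qquad f_\gamma(l)=\exp(\gamma e^l).$$

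### 2.2 A rational corrected score

For a multi-index $\alpha=(\alpha',j)$ of total degree $|\alpha|$, let $H_\alpha=Z^{\alpha'}\sigma^j{\rm He}_j(\widetilde L/\sigma)$, where ${\rm He}_j$ is the probabilists' Hermite polynomial. The conditional second moment of $\sigma^j{\rm He}_j(\widetilde L/\sigma)$ is
$$\sum_i\binom ji^2i!\,\sigma^{2i}L^{2j-2i}\le j!\,(\sigma+|L|)^{2j}.$$
Since the covariates are bounded, there is a known constant $K_0$ such that, with $\omega_\alpha=(4K_0|\alpha|)^{|\alpha|/2}$ and $\omega_0=1$,
$$E(H_\alpha\mid T,C,V)=\xi^\alpha,\qquad E(H_\alpha^2\mid T,C,V)\le4^{-|\alpha|}\omega_\alpha^2.\tag{1}$$
For an entire function $g=\sum g_\alpha\xi^\alpha$ of moderate growth, $g^\sharp=\sum g_\alpha H_\alpha$ is therefore unbiased for $g(\xi)$; compare Stefanski (1989).

The function $f_\gamma$ grows too fast for this correction, so we approximate it by a ratio of polynomials. Let $k$ be the largest integer with $k^k(\log k)^{(2p+6)k}\le n$, and put $\rho_k=(\log k)^{-2k}$. Lemma 1 constructs real polynomials $a_\gamma,q_\gamma$ of degree at most $k$, with coefficients bounded by $K^k$ for a constant $K$. On the range of $L$ they satisfy
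$$q_\gamma\ge1,\qquad |q_\gamma f_\gamma-a_\gamma|\le K^k\rho_k.\tag{2}$$
Define
$$\widehat\Psi(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\Delta_iI(\widetilde T_j\ge\widetilde T_i)e^{\beta^{\rm T}Z_j}\big\{(vq_\gamma)^\sharp_i(a_\gamma)^\sharp_j-(q_\gamma)^\sharp_i(va_\gamma)^\sharp_j\big\}.\tag{3}$$
The estimator $\widehat\theta$ minimizes $|\widehat\Psi|$ over a grid $\Theta_n$ of mesh $\rho_k$ in the parameter set.

### 2.3 A minimum distance method

For a law $P$, put
$$G(t)=P(\widetilde T\le t,\Delta=1),\qquad y_\alpha(t)=E\{H_\alpha I(\widetilde T\ge t)\}.$$
Marking the quantities of a second law by a star, define
$${\rm dist}(P,P_*)=\sup_{t\le1}|G(t)-G_*(t)|+\sup_\alpha\sup_{t\le1}\frac{|y_\alpha(t)-y_{*\alpha}(t)|}{\omega_\alpha}.$$
The independent censoring model of Appendix A is separable for this distance. Enumerate a dense subset, and let $\widetilde P$ be its first member whose distance from the empirical law is within $1/n$ of the infimum. The second estimator is $\widetilde\theta=\theta(\widetilde P)$.

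## 3. Asymptotic properties

Let $\mathcal P$ be the class of laws satisfying C1–C3 of Appendix A, in which censoring is independent of $T$ given $V$. Let $\mathcal P_{\rm ind}$ be the subclass satisfying C4, in which censoring is independent of $(T,V)$. Write $\mathcal R_n(\cdot)$ for the minimax expected absolute error in estimating $\theta$, and set
$$\kappa_n=\frac{\log n}{\log\log n},\qquad r_n=(\log\log n)^{-2\kappa_n}.$$

**Theorem 1.** *There is a constant $K$ for which the following hold.*

*(i) For all large $n$, $\ \sup_{\mathcal P}E|\widehat\theta-\theta|\le r_ne^{K\kappa_n}$.*

*(ii) Let $P_0$ satisfy C5, and let $u$ be any unit vector. For all large $n$ there is a law $P_n\in\mathcal P$, with the same baseline hazard as $P_0$, such that*
$$\theta(P_n)=\theta(P_0)+r_ne^{-K\kappa_n}u.$$
*The total variation distance between the laws of the observed sample under $P_n$ and $P_0$ tends to zero.*

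*Consequently $\mathcal R_n(\mathcal P)=r_ne^{O(\kappa_n)}$, and the same is true for each single coordinate of $\theta$.*

**Theorem 2.** *(i) There is a constant $K$ such that, for all large $n$,*
$$\sup_{\mathcal P_{\rm ind}}E|\widetilde\theta-\theta|\le n^{-1/2}e^{K\kappa_n}=n^{-1/2+K/\log\log n}.$$

*(ii) Nevertheless, $\sqrt n\,\mathcal R_n(\mathcal P_{\rm ind})\to\infty$.*

We add three remarks. First, the vector $u$ may point along a coordinate of $\beta$. Masking one prognostic covariate thus removes every polynomial rate for the effect of an exactly recorded treatment. Both lower bounds hold even if $\lambda_0$ is known.

Second, $P_0$ may itself have independent censoring, and the censoring hazards of the laws $P_n$ converge uniformly to that of $P_0$. The guarantee of Theorem 2 is therefore destroyed by departures from C4 that no test can detect.

Third, a bounded multiplier with known law and mean one behaves quite differently. In (3), take $q_\gamma=1$ and $a_\gamma=f_\gamma$, and correct $X^j$ by $\widetilde X^j/EW^j$, noting that $EW^j\ge1$. Then $\widehat\Psi$ is a power series in $\theta$ whose coefficients are U-statistics with kernels bounded by $K^{|\alpha|+1}/\alpha!$. Hence $E\sup_\theta|\widehat\Psi-E\widehat\Psi|=O(n^{-1/2})$. By (B2) below, minimizing over the whole parameter set gives the root-$n$ rate under C1–C3. Truncating the lognormal law at any fixed level thus restores root-$n$ estimation.

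## 4. Conclusion

The failure of the usual correction under lognormal distortion reflects a real loss of information. With covariate-dependent censoring, no estimator has a polynomial rate. With independent censoring, the parametric exponent is attainable but the parametric rate is not.

These results are asymptotic, and we report no numerical study. The formula for $r_n$ falls behind $n^{-1/2}$ only at astronomically large $n$, so at realistic sample sizes the undetermined factor $e^{O(\kappa_n)}$ matters. The estimator $\widetilde\theta$ establishes a rate and is not offered as an algorithm. The upper bounds require $\sigma$ to be known and $X$ to be bounded away from zero and infinity. The lower bounds carry over to any larger model. The exact growth of $\sqrt n\,\mathcal R_n(\mathcal P_{\rm ind})$ remains open.

## Appendix A: Regularity conditions

For vectors, $|\cdot|$ is the maximum norm. Fix a nondegenerate compact interval $I\subset[-l_0,l_0]$, with $l_0\ge1$, and a constant $B$. Let $\Lambda(t)=\int_0^t\lambda_0$.

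- **C1.** $L\in I$, $|Z|\le B$, and the eigenvalues of ${\rm Var}(V)$ are at least $1/B$.
- **C2.** $|\theta|\le B$ and $1/B\le\Lambda(1)\le B$.
- **C3.** $C\le1$, and $T$ and $C$ are independent given $V$. The conditional law of $C$ has no atoms in $[0,1)$, and $P(C=1\mid V)\ge1/B$.
- **C4.** $C$ is independent of $(T,V)$.
- **C5.** C1–C3 hold with $B/2$ in place of $B$, $\gamma\ne0$, and $\lambda_0$ is bounded. The density of $L$ given $Z$ on $I$, and the conditional censoring hazard on $[0,1)$, are bounded away from zero and infinity.

The two *reference laws* have $\xi$ uniform on $[-1,1]^p\times I$, $\beta=0$, $\gamma=1$ and $\lambda_0=1$. Their censoring hazards on $[0,1)$ are 0 and 1, respectively. We take $B$ large enough that both satisfy C1–C3 with $B/2$. The second then satisfies C5.

The positive constants $K$ and $c$ depend only on $(p,I,B,\sigma)$ and may change from line to line. For an entire function $g$ on $\mathbb C^{p+1}$, set
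$$\|g\|=\sup_\xi|g(\xi)|\exp\{-|\xi|^2/(32eK_0)\}.$$
Cauchy's estimate at radius $(16eK_0|\alpha|)^{1/2}$ gives $|g_\alpha|\omega_\alpha\le2^{-|\alpha|}\|g\|$. Together with (1), this yields
$$\sum_\alpha|g_\alpha|\omega_\alpha\le K\|g\|,\qquad E(|g^\sharp|^2\mid T,C,V)\le K\|g\|^2.\tag{A1}$$
For $i,j\ge1$, direct maximization shows that
$$|g(\xi)|\le(1+|\xi|)^ie^{j|\xi|}\ \text{ for all }\xi\quad\Longrightarrow\quad\|g\|\le(Ki)^{i/2}e^{Kj^2}.\tag{A2}$$

## Appendix B: Proofs of asymptotic properties

We begin with the approximation result behind both halves of Theorem 1.

**Lemma 1.** *For all large $k$, the following hold.*

*(a) For each $|\gamma|\le B$, there are real polynomials $a_\gamma,q_\gamma$ of degree at most $k$, with coefficients bounded by $K^k$, that satisfy (2) on $I$.*

*(b) If $1/k\le|\gamma|\le B$, then all polynomials $a$ and $q=\sum q_jl^j$ of degree at most $k$ satisfy*
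$$\int_I|qf_\gamma-a|\ge K^{-k}\rho_k\max_j|q_j|.$$

*Proof.* Write $f=f_\gamma$ and $|g|_t=\max_{|l|\le t}|g(l)|$, the maximum being over complex $l$. We use three classical facts about polynomials of degree at most $4k$ (see Borwein & Erdélyi, 1995).

- The largest coefficient, the maximum on a fixed disc, and the $L^1$ and supremum norms on a fixed interval agree within factors $K^k$.
- For every $t$, $|a|_t|q|_t\le K^k|aq|_t$.
- If $S\subset[4t,5t]$ has measure at least $t/2$, then $|q|_t\le K^k\sup_S|q|$. This follows from Remez's inequality.

Suppose that $e^{-\log^2k}\le|\gamma|\le B$, and put $r=\log(k/|\gamma|)$. Then $\frac12\log k\le r\le2\log^2k$ and $|f^{\pm1}|_r\le e^k$. We claim that, for nonzero $a,q$ of degree at most $k$ and $g=qf-a$,
$$|q|_2\,|g|_2\ge K^{-k}r^{-2k}|a|_r|q|_r.\tag{B1}$$

To prove this, eliminate $f$ by forming
$$\chi=(q'+\gamma e^lq)g-qg'=aq\Big(\frac{a'}a-\frac{q'}q-\gamma e^l\Big).$$
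The points of $[4r,5r]$ at distance at least $1/k$ from the zeros of $aq$ have measure at least $r-4\ge r/2$. At these points $|a'/a-q'/q|\le2k^2$, whereas $|\gamma|e^l\ge k^4/B^3$. Thus $|\chi|\ge|aq|$ there, and
$$|\chi|_{5r}\ge K^{-k}|a|_r|q|_r.$$
On the other hand, $\chi=a'q-aq'-\gamma e^laq$ gives
$$|\chi|_k\le K^k|a|_k|q|_k\le K^k(k/r)^{2k}|a|_r|q|_r.$$
By the three circles theorem,
$$\psi(t)=\log|\chi|_t-2k\log(t/r)-\log(|a|_r|q|_r)$$
is convex in $\log t$. We have $\psi(5r)\ge-Kk$, $\psi(k)\le Kk$ and $5r\le\sqrt k$. Hence $\psi(1)\ge-4Kk$. The first expression for $\chi$ gives $|\chi|_1\le K|q|_2|g|_2$, and (B1) follows.

*Proof of (a).* If $|\gamma|<e^{-\log^2k}$, then $|f|\le e$ on the disc of radius $\log^2k$. It suffices to take $q_\gamma=1$ and the Taylor polynomial of $f$ of degree $k$.

Otherwise, a dimension count gives a real pair $(a,q)\ne(0,0)$ of degrees at most $k$ with $g=qf-a=O(l^{2k+1})$ at zero. Then $a$ and $q$ are the Taylor polynomials of degree $k$ of $qf$ and $a/f$, respectively. In particular, both are nonzero. Normalize so that $|q|_r=1$. Cauchy's estimates give $K^{-k}\le|a|_r\le K^k$, and so $|g|_r\le K^k$. By Schwarz's lemma,
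$$|g|_{l_0+2}\le K^kr^{-2k}.$$
Now (B1) implies $|q|_2\ge K^{-k}$.

It remains to remove any poles of $a/q$ near $I$. Write $q=b\prod(l-\zeta_i)$. The polynomial $|b|\prod(t-|\zeta_i|)$ has modulus at least $|q|_2$ at $t=-2$. It therefore has modulus at least $K^{-k}$ at some $t\in[l_0+1,l_0+2]$. For this $t$, we have $|q|\ge K^{-k}$ on the circle $|l|=t$.

The Cauchy integral of $a/q$ over this circle equals $a/q$ minus its principal parts inside the circle. It has the form $a_1/q_1$, where $q_1=\prod_{|\zeta_i|>t}(1-l/\zeta_i)$ and both polynomials are real and of degree at most $k$. The Cauchy integral of $f$ is $f$, so
$$|f-a_1/q_1|_{l_0}\le K\max_{|l|=t}|g/q|\le K^k\rho_k.$$
Also $|q_1|_{l_0}\le2^k$, and $q_1\ge(l_0+1)^{-k}$ on $[-l_0,l_0]$. Multiplying $a_1$ and $q_1$ by $(l_0+1)^k$ proves (a).

*Proof of (b).* Here $r\le2\log k$. Normalize so that $|q|_1=1$. If $\int_I|g|\ge\frac12\int_I|qf|$, the claim is immediate. Otherwise $K^{-k}\le|a|_1\le K^k$, and (B1) gives $|g|_2\ge K^{-k}r^{-2k}$.

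Since $|g|_r\le K^kr^k$, the Taylor polynomial of $g$ of degree $4k$ differs from $g$ by at most $K^kr^{-3k}$ on $|l|\le l_0+2$. This error is negligible because $r\to\infty$. Equivalence of norms for that polynomial gives $\int_I|g|\ge K^{-k}r^{-2k}$. ∎

### Proof of Theorem 1

Both parts use an integer $k$ with $k\log k=\log n+O(k\log\log k)$. Any such $k$ satisfies
$$k=\kappa_n\Big\{1+O\Big(\frac{\log\log\log n}{\log\log n}\Big)\Big\},\qquad K^{\pm k}\rho_k=r_ne^{O(\kappa_n)}.$$

*Proof of (i).* Let $\theta_0$ be the true value and $Y_i(t)=I(\widetilde T_i\ge t)$. By (1) and (2), $E\widehat\Psi(\theta)$ is within $K^k\rho_k$ of
$$\Psi(\theta)=\int_0^1E\big\{Y_1Y_2\,q_\gamma(L_1)q_\gamma(L_2)(V_1-V_2)e^{\theta_0^{\rm T}V_1+\theta^{\rm T}V_2}\big\}\,d\Lambda.$$
Put $u=\theta-\theta_0$. Interchanging the two subjects gives
$$\Psi(\theta)=-\frac12\int_0^1E\big\{Y_1Y_2\,q_\gamma(L_1)q_\gamma(L_2)e^{\theta_0^{\rm T}(V_1+V_2)}(V_1-V_2)(e^{u^{\rm T}V_1}-e^{u^{\rm T}V_2})\big\}\,d\Lambda.$$
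We have $q_\gamma\ge1$ and $E\{Y(t)\mid V\}\ge c$. Conditions C1 and C2 then give $-u^{\rm T}\Psi(\theta)\ge c|u|^2$. Therefore
$$c|\theta-\theta_0|\le|\Psi(\theta)|\le K^k|\theta-\theta_0|.\tag{B2}$$

Given the unmasked data, the corrected factors in (3) are independent across subjects. Their conditional means are bounded by $K^k$. By (A1) and (A2), their conditional second moments are bounded by $K^kk^k$. Hoeffding's variance formula and the choice of $k$ give
$$E|\widehat\Psi(\theta)-E\widehat\Psi(\theta)|^2\le K^k(k^k/n+k^{2k}/n^2)\le K^k\rho_k^{p+3}.$$
The grid has at most $K\rho_k^{-p-1}$ points, so $E\max_{\Theta_n}|\widehat\Psi-\Psi|\le K^k\rho_k$. Comparing $\widehat\theta$ with the grid point nearest to $\theta_0$ and using (B2), we obtain $E|\widehat\theta-\theta_0|\le K^k\rho_k$.

*Proof of (ii).* Now let $k\ge3$ be the smallest integer with $(k/\log k)^k\ge n$. Put $\theta_0=\theta(P_0)$, $\theta_1=\theta_0+\delta u$ with $\delta\to0$, and $R_j=\exp(\theta_j^{\rm T}v)$.

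Let $\mu$ be the censoring hazard of $P_0$. Let $\pi_t(l\mid z)$ be the subdensity of $L$ on $\{\widetilde T\ge t\}$, given $Z=z$. By C5, $\pi_t$ is bounded away from zero and infinity, and $\partial_t\pi_t=-(\lambda_0R_0+\mu)\pi_t$ is bounded.

By Lemma 1(b), the functional $qf_{\gamma_1}-a\mapsto q_i$ is well defined and has norm at most $K^k/\rho_k$ on a subspace of $L^1(I)$. The Hahn–Banach theorem provides real functions $b_0,\dots,b_k$, bounded by $K^k/\rho_k$, with
$$\int_Il^jb_i=0,\qquad\int_Il^jf_{\gamma_1}b_i=I(i=j)\qquad(0\le i,j\le k).$$
Define
$$\pi^*_t(l\mid z)=\pi_t(l\mid z)+e^{-\beta_1^{\rm T}z}\sum_{i=0}^kb_i(l)\int_Ix^i(R_0-R_1)(z,x)\,\pi_t(x\mid z)\,dx.$$
For all $t$, $z$ and $0\le j\le k$,
$$\int_Il^j\pi_t^*=\int_Il^j\pi_t,\qquad\int_Il^jR_1\pi_t^*=\int_Il^jR_0\pi_t.\tag{B3}$$

The difference $\pi^*-\pi$ and its time derivative are $O(\delta K^k/\rho_k)$. They tend to zero uniformly whenever $\delta\le(2K)^{-k}\rho_k$. Hence
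$$\mu^*=-\partial_t\log\pi_t^*-\lambda_0R_1=\mu+o(1)$$
is positive for large $n$. Let $P_n$ have the same law of $Z$ as $P_0$, conditional density $\pi_0^*$ for $L$, failure hazard $\lambda_0R_1$ and censoring hazard $\mu^*$. Then $P_n\in\mathcal P$, and its at-risk subdensity is $\pi^*_t$.

Given $Z$, the subdensities of $L$ for failure at $t$, censoring at $t$ and survival to time 1 are
$$\lambda_0R\pi_t,\qquad-\partial_t\pi_t-\lambda_0R\pi_t,\qquad\pi_1.$$
By (B3), their moments of orders $0,\dots,k$ agree under the two laws. So $(\widetilde T,\Delta,Z)$ has the same distribution under both, and given this triple, $L$ has the same first $k$ moments.

Condition on the triple and place the origin at the common mean of $L$. Let $p_0$ and $p_1$ be the two densities of $\widetilde L$, and let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density. Jensen's inequality gives $p_0\ge c\varphi_\sigma$. If $m_j$ is the difference between the $j$th moments of $L$, the Hermite expansion gives
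$$\int\frac{(p_1-p_0)^2}{p_0}\le K\sum_{j>k}\frac{m_j^2}{\sigma^{2j}j!}\le\frac{K^k}{k!}=o(1/n).$$
Averaging over the triple gives the same bound for one full observation. The total variation distance between the samples therefore tends to zero. The minimax lower bounds follow from the two-point inequality, applied at the second reference law. ∎

### Proof of Theorem 2

The upper bound rests on a deterministic inequality.

**Lemma 2.** *For all large $N$ and all $P,P_*\in\mathcal P_{\rm ind}$,*
$$|\theta-\theta_*|\le e^{KN/\log N}\{{\rm dist}(P,P_*)+e^{-N}\}.$$

*Proof.* Let $F$ and $F_*$ be the laws of $\xi$. Put
$$\epsilon={\rm dist}(P,P_*)+e^{-N},\qquad\eta=\theta^{\rm T}v,\qquad R=e^\eta,\qquad R_*=e^{\theta_*^{\rm T}v}.$$
Also put
$$\vartheta=\min(|\theta|,1),\quad M=N/\vartheta,\quad m=\big\lceil\sqrt{N/\log N}\,\big\rceil,\quad k=750m,\quad\Gamma=e^{K_1N/\log N}.$$
Here $K_1$ is a sufficiently large constant, and $M=\infty$ if $\theta=0$. On the covariate range $|\eta|\le K\vartheta$, so $e^{|\eta|}|\eta|^k/k!\le M^{-250m}$.

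**Step 1: removing the baseline hazards.** Under C4, the survival function $S$ of $T$ satisfies $-\log S(t)=\int_0^tdG/y_0$, where $y_0$ is monotone and at least $c$. Integration by parts gives $\sup|S-S_*|\le K\epsilon$. Moreover,
$$y_\alpha S/y_0=\int\xi^\alpha e^{-\Lambda R}\,dF,\qquad|y_\alpha|\le\omega_\alpha.$$
By (A1), every entire $g$ therefore satisfies
$$\Big|\int ge^{-\Lambda(t)R}\,dF-\int ge^{-\Lambda_*(t)R_*}\,dF_*\Big|\le K\epsilon\|g\|\qquad(t\le1).\tag{B4}$$

Let $\Phi(s)=\int e^{-sR}\,dF$, and define $\Phi_*$ likewise. Both are bounded on the unit disc, equal one at zero, and have derivative at most $-c$ there. Hence there is a constant $s_1\in(0,1/B]$ such that $h=\Phi_*^{-1}\circ\Phi$ is analytic and bounded by one on $|s|<4s_1$, with $h(0)=0$. On $J=[0,s_1]$ it is real, and $c\le h'\le K$.

Every $s\in J$ equals $\Lambda(t)$ for some $t\le1$. Then (B4) with $g=1$ gives $|\Lambda_*(t)-h(s)|\le K\epsilon$. Consequently
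$$\mathcal E_g(s)=\int ge^{-sR}\,dF-\int ge^{-h(s)R_*}\,dF_*$$
is bounded by $K\epsilon\|g\|$ on $J$, and by $K\|g\|$ on the disc.

We shall differentiate by means of the following fact.

> **(M)** Let $\psi$ be analytic on $|s|<3s_1$. Suppose $|\psi|\le a$ on $J$ and $|\psi|\le Ke^{2N}a$ on the disc. Then $|\psi^{(j)}|\le3aN^{3j}$ on $J$ for $j\le N$.

Indeed, the Taylor polynomial of degree $\lceil10N\rceil$ leaves a remainder of at most $a$ on $|s|\le2s_1$. Apply Markov's inequality to the polynomial and Cauchy's estimate to the remainder.

Write $\partial=-d/ds$. For a polynomial $Q(w)=\sum_jQ_j(\xi)w^j$ of degree at most $N$ with entire coefficients, and an entire $b(\xi)$, apply (M) to $\sum_j\partial^j\mathcal E_{bQ_j}$. This gives, on $J$,
$$\Big|\int b\,Q(R)e^{-sR}\,dF-\int b\,Q(\partial)e^{-hR_*}\,dF_*\Big|\le K\epsilon\sum_jN^{3j}\|bQ_j\|.\tag{B5}$$
The function $b$ is not differentiated, so it may be chosen separately for each $s$. Finally, define
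$$D=(\partial-R)e^{-hR_*}=(h'R_*-R)e^{-hR_*},$$
$$\delta(s)=|h'(s)-1|+|\theta-\theta_*|,\qquad\delta=\sup_J\delta(s).$$

**Step 2: a first bound.** Let $T_k(\eta)=\sum_{i<k}\eta^i/i!$. In (B5), take
$$Q=w-T_k(\eta),\qquad b=\log h'(s)+(\theta_*-\theta)^{\rm T}v.$$
Since $D=R(e^b-1)e^{-hR_*}$, condition C1 gives
$$\int bD\,dF_*\ge c\int b^2\,dF_*\ge c\,\delta(s)^2.\tag{B6}$$
On the covariate range, $|b|\le K\delta(s)$ and $|R-T_k(\eta)|\le M^{-250m}$. By (A2), $\|bQ_j\|\le\delta(s)e^{Km^2}$. Thus
$$\delta\le K(\epsilon\Gamma+M^{-250m}).$$

We shall prove $\delta\le\epsilon\Gamma^2$, which implies the lemma. Suppose instead that $\delta>\epsilon\Gamma^2$. The last display then forces $\delta\le KM^{-250m}$. Because $\delta>e^{-N}$, it follows that $M^m<e^N$. Set $d=\lceil3N/(m\log M)\rceil$. Then
$$3\le d\le4m,\qquad M^{md}\ge e^{3N},\qquad M^d\le e^{4\sqrt{N\log N}},\qquad\delta\le M^{-62d}.\tag{B7}$$

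**Step 3: an almost exact relation between $\eta$ and $e^\eta$.** Taylor's formula reads
$$e^\eta=T_k(\eta)+\frac{\eta^k}{k!}\int_0^1k(1-t)^{k-1}e^{t\eta}\,dt.\tag{B8}$$
Replace $e^{t\eta}$ by its Hermite interpolant in $t$ at the nodes $-d,\dots,d$, each of multiplicity $m$. Put $\Pi(t)=\prod_{|j|\le d}(t-j)$ and $n_0=m(2d+1)$. For real $|\eta|\le K\vartheta$ and $t\in[0,1]$, the interpolation error is at most
$$\frac{|\eta|^{n_0}e^{d|\eta|}|\Pi(t)|^m}{n_0!}\le(K\vartheta/m)^{n_0}\le M^{-n_0/3}\le e^{-2N}.$$

The interpolant is a linear combination of the terms $\eta^ie^{j\eta}$ with $i<m$ and $|j|\le d$. The coefficient of such a term is
$$\frac1{i!}\mathop{\rm Res}_{\zeta=j}\ (\zeta-j)^i\,\frac{1-\{\Pi(t)/\Pi(\zeta)\}^m}{\zeta-t}.$$
Compute the residue on a circle of radius $1/4$ or $1/2$ that stays at distance at least $1/8$ from $t$. On that circle,
$$|\Pi(\zeta)|\ge c\,d^{-2}(d+j)!\,(d-j)!\ge c\,d^{-2}(d!)^2,$$
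while $|\Pi(t)|\le d!\,(d+1)!$. Each coefficient is therefore at most $(Kd^3)^m\le(KN^{3/2})^m$ in modulus.

Substitute the interpolant in (B8) and write $w$ for $e^\eta$. We obtain $A(\eta,w)=\sum_{|j|\le d}A_j(\eta)w^j$, where each $A_j$ is a polynomial of degree less than $k+m$ with coefficients bounded by one. On the covariate range,
$$|R-A(\eta,R)|\le e^{-2N},\qquad\sum_{j\ne0}|A_j(\eta)|\le N^{2m}M^{-250m}\le M^{-62d}.\tag{B9}$$

**Step 4: high derivatives of $D$ are small.** Fix $s\in J$ and $d\le i\le2d+1$. Take $Q=w^i\{w-A(\eta,w)\}$, which is a polynomial in $w$ because $i\ge d$. It can be written as
$$Q=(w-R)\{w^i+\Xi(w)\}+\{R-A(\eta,R)\}w^i,$$
where
$$\Xi(w)=-\sum_{j\ne0}A_j(\eta)\frac{w^i(w^j-R^j)}{w-R}.$$
By (B9), $\Xi$ is a polynomial of degree at most $3d$ with coefficients bounded by $K^dM^{-62d}$. Hence
$$Q(\partial)e^{-hR_*}=\partial^iD+\Xi(\partial)D+\{R-A(\eta,R)\}\,\partial^ie^{-hR_*}.$$

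For complex $\xi$ with $|\xi|\le2(B+l_0)$, we have $|D|\le K\delta$ on $J$. By (M), $|\partial^jD|\le K\delta N^{3j}$ there. Let $b$ be the Taylor polynomial in $\xi$ of $\partial^iD(s,\cdot)$, of total degree $\lfloor N^{2/3}\rfloor$. On the covariate range, Cauchy's estimates give
$$|b|\le K\delta N^{9d},\qquad|b-\partial^iD|\le K\delta N^{9d}e^{-N^{2/3}/2}.$$
On all of $\mathbb C^{p+1}$,
$$|bQ_j|\le K\delta N^{9d}(1+|\xi|)^{N^{2/3}}(Ke^{|\xi|})^{751m}.$$
Thus $\|bQ_j\|\le\delta e^{KN/\log N}$, by (A2) and (B7).

Now apply (B5). Its right side and the two terms containing $R-A(\eta,R)$ contribute at most $\epsilon\delta\Gamma$ in total. Therefore
$$\int(\partial^iD)^2\,dF_*\le\epsilon\delta\Gamma+K^d\delta^2N^{18d}\big(M^{-62d}+e^{-N^{2/3}/2}\big)\le\delta^2M^{-40d}.\tag{B10}$$
The last inequality uses $\epsilon\Gamma<\delta/\Gamma$, $N\le M$ and (B7).

**Step 5: comparing two subjects.** Put $u(s,\xi)=h'(s)-R/R_*$. On $J$ we have $|u|\le K\delta$ and $|h(s)-s|\le K\delta$. Thus
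$$|D/R_*-ue^{-sR}|\le K\delta^2.$$
By (M) and (B7), the derivatives of this difference up to order $3d$ are at most $\delta M^{-50d}$. Since $\partial^i(ue^{-sR})=e^{-sR}(R+\partial)^iu$, inequality (B10) yields
$$\|(R+\partial)^iu(s,\cdot)\|_{L^2(F_*)}\le K\delta M^{-20d}\qquad(d\le i\le2d+1,\ s\in J).\tag{B11}$$

Draw $\xi_1$ and $\xi_2$ independently from $F_*$. For $j=1,2$, put $R_j=R(\xi_j)$, $u_j=u(\cdot,\xi_j)$ and $\nabla_j=R_j+\partial$. Then $\partial u_1=\partial u_2=-h''$, and
$$(R_1-R_2)^{2d}h''=(\nabla_1-\nabla_2)^{2d}h''.$$
Every term of the binomial expansion contains $\nabla_1^d$ or $\nabla_2^d$. In a term of the first kind, substitute
$$h''=-(\nabla_1-R_1)u_1,\qquad\nabla_2=\nabla_1+R_2-R_1.$$
Treat the other terms symmetrically. The result is a combination of the $\nabla_j^iu_j$ with $d\le i\le2d+1$, with coefficients bounded by $K^d$.

By C1 and Jensen's inequality, $E(R_1-R_2)^{4d}\ge(c\vartheta)^{4d}$. Taking $L^2$ norms and using (B11), we get
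$$\sup_J|h''|\le K^d\vartheta^{-2d}\delta M^{-20d}\le\delta M^{-18d}.$$
The right side exceeds $e^{-2N}$, so (M) gives $|\partial^ju|\le3\delta M^{-15d}$ for $1\le j\le d$. Expanding (B11) with $i=d$ and solving for $R^du$, we find
$$\|u(s,\cdot)\|_{L^2(F_*)}\le K^d\delta M^{-15d}\le\delta/N.$$
But $u=(R/R_*)(e^b-1)$ for the function $b$ of Step 2. By (B6), this norm is at least $c\,\delta(s)$. Taking the supremum over $s$ gives $c\delta\le\delta/N$, a contradiction for large $N$. ∎

*Proof of (i).* Let $\widehat y_\alpha$ be the empirical version of $y_\alpha$. Symmetrize, order the subjects by $\widetilde T$, and apply Doob's inequality. This gives
$$E\sup_t|\widehat y_\alpha-y_\alpha|\le4(EH_\alpha^2/n)^{1/2}\le4\cdot2^{-|\alpha|}\omega_\alpha n^{-1/2}.$$
The same argument applies to $G$. Summing over $\alpha$, the expected distance between the empirical law and $P$ is at most $Kn^{-1/2}$. By the triangle inequality, $E\,{\rm dist}(\widetilde P,P)\le Kn^{-1/2}$. Lemma 2 with $N=\log n$ completes the proof.

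*Proof of (ii).* Start from the reference law with $C=1$. Here $Z$ is independent of everything else and can be dropped. Let $O=(\widetilde L,\widetilde T,\Delta)$. We claim that the functions $E\{\nu(L)\mid O\}$, for bounded $\nu$, are dense in $L^2(O)$.

Let $\psi\in L^2(O)$ be orthogonal to all of them, so that $E(\psi\mid L)=0$. Define
$$\Upsilon(l,w)=\int\varphi_\sigma(y-l)\Big\{\int_0^1\psi(y,t,1)\,we^{-tw}\,dt+\psi(y,1,0)e^{-w}\Big\}\,dy.$$
The density of $O$ is at least $c\exp\{-y^2/(2\sigma^2)-K|y|\}$. By the Cauchy–Schwarz inequality, $\Upsilon$ is entire and
$$|\Upsilon(l,w)|\le K\|\psi\|_{L^2}\,e^{K|l|^2+K|w|}.$$
The function $\Upsilon(l,f_1(l))=E(\psi\mid L=l)$ vanishes on $I$, and hence on $\mathbb C$.

Fix $w>1$. Every point $\log(\log w+2\pi{\rm i}j)$, $j\ge1$, is a zero of $\Upsilon(\cdot,w)$. The number of these points in $|l|\le r$ grows exponentially in $r$. Jensen's formula allows only $O(r^2)$ zeros, unless $\Upsilon(\cdot,w)\equiv0$. Thus $\Upsilon\equiv0$. Setting $w=0$ and using uniqueness of Laplace transforms gives $\psi(\cdot,1,0)=0$. The same uniqueness then gives $\psi(\cdot,\cdot,1)=0$. This proves the claim.

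For a bounded $\nu$ with mean zero, consider the submodel in which $\gamma=1+t$ and the density of $L$ is multiplied by $1+t\nu$. It lies in $\mathcal P_{\rm ind}$ for small $t$. The unmasked model is differentiable in quadratic mean, and hence so is the observed one. Its score is
$$E\{X(\Delta-\widetilde Te^X)\mid O\}+E\{\nu(L)\mid O\}.$$
The first term has mean zero, and centring is a contraction in $L^2$. By the claim, for any $a>0$ we can therefore choose $\nu$ so that the Fisher information is less than $a^{-2}$.

For $t=a/\sqrt n$ and $t=0$, the square roots of the two sample densities are then within $1/2+o(1)$ in $L^2$. The total variation distance is at most $1/2+o(1)$ as well. The two-point inequality gives
$$\liminf_n\sqrt n\,\mathcal R_n(\mathcal P_{\rm ind})\ge a/4.$$
Since $a$ is arbitrary, the proof is complete. ∎
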